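# THE CREATOR CAPACITY OF SUPERLINEAR REPUTATION FEEDBACK UNDER LOG-CONCAVE DEMAND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that ranks creators by past bookings cannot always keep a large roster in work. We study how many creators can share a market stably when brands choose by logit and the reinforcement exponent $\beta$ exceeds one. For log-concave brand needs, we prove a capacity theorem for the mean booking dynamics. Consider the largest booking entropy of a stable allocation, over all rosters and creator qualities in a content catalog. It is bounded above and below, with explicit error terms, by the most information that a logit choice can carry about brand needs at temperatures just below and just above the reputation weight. For Gaussian needs and an ellipsoidal catalog, it equals an explicit log-determinant $G^*$ up to $O(\sqrt{G^*\log G^*})$ as $G^*\to\infty$. This estimate is uniform in dimension and choice noise when $\beta$ is bounded away from one. The upper bound rests on a sharp Poisson–Dirichlet inequality for brand-facing choice. For Gaussian needs, that inequality also yields a mismatch floor that neither entry nor sharper matching removes. With a compact catalog, bounded qualities, and light-tailed log-concave needs, uniform exploration at a rate below $1-1/\beta$ leaves the capacity bound on non-exploration bookings in force as the roster grows.

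## 1 INTRODUCTION

Platforms match brands with creators, and a creator who was booked recently ranks higher for the next brand. Strong feedback of this kind favors concentration (Arthur, 1989). Differences in brand needs work against it, since a creator who serves a distinct need keeps some demand after losing reputation.

Anonymous (2027) quantifies this balance for a given market: an allocation is locally stable when reinforcement is small relative to a threshold set by a choice-overlap matrix. That work also shows that the log-determinant coverage of a roster does not decide stability. Its test applies to one roster at a time, so it leaves open whether a different or larger roster could do better. The question of this paper is: *Given brand demand and a reputation weight, how much creator variety can any stable market support?*

The answer is an information capacity. Let $\alpha$ be the weight on log reputation and $\varepsilon<\alpha$ the logit temperature. Under log-concave demand, creators can coexist only if brands would still tell them apart at temperatures almost as high as $\alpha$. Conversely, the information carried by a logit choice at a temperature slightly above $\alpha$ can be converted into the entropy of a stable allocation, provided that creator qualities may be chosen. For standard Gaussian needs in $\mathbb R^d$, positions in a ball of radius $R$, and $\alpha/\varepsilon$ bounded away from one, the largest stable booking entropy is, to leading order when this quantity is large,

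$$\frac d2\log\frac{1+\sqrt{1+4R^2/(d\alpha^2)}}{2}\ \le\ \frac{R^2}{2\alpha^2}.$$

Neither the roster size nor the choice noise appears.

Our contributions, all for the mean dynamics with $\beta=\alpha/\varepsilon>1$, are:

- We prove the capacity theorem for every log-concave demand and every bounded catalog, together with a sharp bound on brand-facing choice (Section 3).
- We evaluate the capacity for Gaussian needs and ellipsoidal catalogs. For Gaussian needs we also bound variety by booking-weighted coverage and derive a mismatch floor (Section 4).
- Under a tail condition, we show that the upper bounds govern the limit of almost every trajectory. With bounded positions and qualities, we identify the uniform exploration rate needed to escape them in large rosters (Section 5).

**Related work.** Nonlinear urns explain the transition at unit exponent (Pemantle, 2007). For heterogeneous logit markets, Zhu et al. (2023) prove convergence with exponents at most one. Urns with graph-based competition have the same type of mean map and potential (Benaïm et al., 2015). Above unit exponent, van der Hofstad et al. (2016) and Holmes & Kleptsyn (2017) describe stable supports for particular graphs or large exponents. We know of no earlier two-sided bound on stable variety in a multidimensional taste space. The aim of bounding concentration across all equilibria follows Sutton (1991).

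Our tools have several sources. Caplin & Nalebuff (1991) use Prékopa's theorem to make market demand log-concave. At $\beta=1$ the fixed-point equation is the rational-inattention logit (Matějka & McKay, 2015). For $\beta>1$ the potential is a smoothed entropy-constrained quantization objective (Chou et al., 1989; Strouse & Schwab, 2017). György et al. (2003) study when optimal quantizers are finite, and Li & El Gamal (2018) bound their excess rate. Our lower bound adapts the latter argument. The main new step is the upper bound, which covers every stable allocation, however far from optimal. The matrix square root in the Gaussian formula is familiar from entropic optimal transport (Janati et al., 2020). We derive it through covariance inequalities in the manner of Chewi & Pooladian (2023), combined with Efroimovich's inequality (see Aras et al., 2019).

## 2 MATCHING MODEL AND VARIETY MEASURES

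### 2.1 Reputation-dependent booking

Brand needs $\theta\in\mathbb R^d$ have a distribution $F$ with finite mean. We call $F$ *log-concave* if it has a log-concave density on its affine hull. Gaussian laws and uniform laws on convex bodies are examples.

A *catalog* $\mathcal X\subset\mathbb R^d$ is a nonempty bounded set of feasible positions. A *roster* is a finite list of positions $x_i\in\mathcal X$ and qualities $v_i\in\mathbb R$, with match utilities

$$q_i(\theta)=v_i-\tfrac12\|x_i-\theta\|^2 .$$

Up to a common constant, quality is a squared-distance loss in one extra coordinate on which all brands agree. This is therefore a distance model in the sense of Anonymous (2027).

Fix $\alpha,\varepsilon>0$, $\beta=\alpha/\varepsilon$, and $\rho\in(0,1)$. For normalized reputations $\nu$ in the simplex, the choice probabilities, booking shares, and mean map are

$$p_i(\theta;\nu)=\frac{\nu_i^\beta e^{q_i(\theta)/\varepsilon}}{\sum_j\nu_j^\beta e^{q_j(\theta)/\varepsilon}},\qquad e(\nu)=\mathbb E\,p(\theta;\nu),\qquad T(\nu)=\rho\nu+(1-\rho)e(\nu).\tag{1}$$

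A fixed point satisfies $s=e(s)$. Deleting creators with zero share changes no probability, so we regard each fixed point as a positive fixed point of its active roster.

**Definition 1 (Stability).** At a fixed point, let $S=\operatorname{diag}(s)$, $P=\mathbb E[pp^\top]$, $B=S^{-1/2}PS^{-1/2}$, and $\sigma_*=1-\lambda_{\min}(B)$. The point is *stable* if $\beta\sigma_*<1$. It is *weakly stable* if $\beta\sigma_*\le1$, or equivalently

$$\beta(S-P)\preceq S.\tag{2}$$

On the active roster, the Jacobian of $T$ has spectral radius $\rho+(1-\rho)\beta\sigma_*$ (Anonymous, 2027, Theorem 4). Stable points attract nearby states of that roster, and points that violate (2) are unstable.

### 2.2 Stable variety and capacity

Logarithms are natural. We measure variety by the entropy $H(s)=-\sum_is_i\log s_i$, so that $e^{H(s)}$ is an effective number of creators. A bound $H(s)\le H_0$ forces the Herfindahl index to be at least $e^{-H_0}$. It also implies that some set of at most $e^{H_0/\delta}$ creators receives at least a fraction $1-\delta$ of bookings.

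A *logit rule at temperature $\tau$* consists of finitely many positions $x_i\in\mathcal X$ and intercepts $b_i\in\mathbb R$. Given $\theta$, it selects $Y=i$ with probability

$$\pi_i(\theta)\propto\exp\{(\langle x_i,\theta\rangle+b_i)/\tau\}.$$

Its information $\mathcal I(\pi)$ is the mutual information between $\theta$ and $Y$. At a fixed point, (1) is a logit rule at temperature $\varepsilon$.

**Definition 2 (Stable variety and capacity).** For given $F$ and $\mathcal X$, the *stable variety* $\mathsf V$ is the supremum of $H(s)$ over all rosters and their stable fixed points. The *capacity* $\mathsf C_\tau$ is the supremum of $\mathcal I(\pi)$ over all logit rules at temperature $\tau$.

Capacity involves no dynamics. It is finite for every bounded catalog (Lemma 10).

## 3 STABLE VARIETY AND CREATOR CAPACITY

### 3.1 Stability limits brand-facing choice

Condition (2) gives $\mathbb E\sum_ip_i^2\ge1-1/\beta$. That inequality alone would allow a constant fraction of each brand's probability to be spread over arbitrarily many creators. Log-concavity rules this out.

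**Theorem 3 (Sharp bound on brand-facing choice).** *Suppose $F$ is log-concave and $\beta>1$, and put $m=1/\beta$. At every weakly stable fixed point, for every creator $i$ and every $r\in(m,1)$,*

$$\mathbb E\,p_i^r\le M_r\,s_i,\qquad M_r=\frac{\Gamma(r-m)}{\Gamma(r)\Gamma(1-m)}\le\frac r{r-m}.$$

*Consequently the booked creator $Y$ satisfies*

$$H(Y\mid\theta)\le h_\beta:=\psi(1)-\psi(1-m),$$

*where $\psi$ is the digamma function. Neither $M_r$ nor $h_\beta$ can be lowered uniformly over dimensions, log-concave demands, and stable markets.*

*Proof sketch.* A creator's demand is log-concave in her own score. Stability bounds its logarithmic slope at the fixed point, and concavity extends this to a bound for score changes of every size. Integration over those changes gives the moments. See Appendix B.1. □

The constants are those of the Poisson–Dirichlet law with parameters $(1/\beta,0)$ (Pitman & Yor, 1997).

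### 3.2 The capacity theorem

For $0<\eta<1$, write $\Delta(\eta)=\frac2\eta\log\frac2\eta$.

**Theorem 4 (Creator capacity).** *Let $\beta>1$.*

*(a) Suppose $F$ is log-concave and $0<\eta\le1-1/\beta$. Every weakly stable fixed point of every roster satisfies*

$$H(s)\le\mathsf C_{(1-\eta)\alpha}+\Delta(\eta).$$

*More precisely, the logit rule at temperature $(1-\eta)\alpha$ with the same positions and shares has $H(Y\mid\theta)\le\Delta(\eta)$.*

*(b) For every $F$ with finite mean and every $\eta>0$,*

$$\mathsf V\ge\mathsf C_{(1+\eta)\alpha}-\frac{\log(1+\mathsf C_{(1+\eta)\alpha})+4}{\eta}.$$

*Proof sketch.* Raising choice probabilities to the power $r$ changes the temperature to $\varepsilon/r$. Theorem 3 therefore controls every temperature between $\varepsilon$ and $\alpha$, which gives (a). For (b), we choose qualities so that match utility is proportional to the information density of a given logit rule, up to a term common to all creators. A global maximizer of the market's potential is weakly stable, and a source-coding bound forces it to have large entropy. See Appendices B.2 and B.3. □

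The error in (a) depends only on $\eta$, and the error in (b) is logarithmic in capacity. Neither involves the roster size, and dimension enters only through capacity. Both bounds persist as $\varepsilon\downarrow0$ at fixed $\alpha$, so sharper matching cannot lift the ceiling.

### 3.3 The role of the assumptions

**Proposition 5 (Exponent and log-concavity).**

*(a) If $\beta<1$, then $\mathsf V=\infty$.*

*(b) If $\beta>1$, then for every $F$ with finite mean, weakly stable fixed points satisfy $H(s)\le\frac{\beta}{\beta-1}(\mathsf C_\varepsilon+\log2)$.*

*(c) Let $\mathcal X=[0,1]$ and let $F$ be uniform on $N$ distinct points of $\mathcal X$. Then $\mathsf C_\tau\le1/\tau$ for all $\tau$, while $\liminf_{\varepsilon\downarrow0}\mathsf V\ge\log N$ at fixed $\alpha$.*

Superlinear feedback thus always makes stable variety finite. By (c), the replacement of $\varepsilon$ by $\alpha$ in Theorem 4(a) fails for general demand. Appendix B.4 gives the proofs.

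## 4 COVERAGE AND MATCH QUALITY UNDER GAUSSIAN DEMAND

### 4.1 Coverage bounds stable variety

Let $F=N(0,\Lambda)$ with $\Lambda\succ0$. For a covariance matrix $\Sigma$, define

$$G_\tau(\Sigma)=\frac12\log\det\frac{I+\left(I+4\Lambda^{1/2}\Sigma\Lambda^{1/2}/\tau^2\right)^{1/2}}{2}.$$

Let $\Sigma_s$ be the covariance of creator positions under the booking shares $s$.

**Theorem 6 (Gaussian capacity).** *Suppose $F=N(0,\Lambda)$ and $\beta>1$.*

*(a) For $0<\eta\le1-1/\beta$, every weakly stable fixed point satisfies*

$$H(s)\le G_{(1-\eta)\alpha}(\Sigma_s)+\Delta(\eta)\qquad\text{and}\qquad H(s)\le\frac12\log\det\Big(I+\frac{\Lambda\Sigma_s}{\alpha\varepsilon}\Big)+h_\beta .$$

*(b) Let $\mathcal X=\{x:x^\top Qx\le1\}$ with $Q\succ0$, and put*

$$G^*=\max\{G_\alpha(\Sigma):\Sigma\succeq0,\ \operatorname{tr}(Q\Sigma)\le1\},\qquad g=G^*+2,\qquad\kappa=\frac{\beta}{\beta-1}.$$

*There is an absolute constant $c_0$ such that*

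$$|\mathsf V-G^*|\le c_0\big(\sqrt{g\log g}+\kappa\log(2\kappa)\big).$$

Appendices C.1–C.3 give the proof. For $\Lambda=I$, the second bound in (a) is an affine function of $\log\det(\Sigma_s+\alpha\varepsilon I)$. This is the coverage index of Anonymous (2027), with booking weights and ridge $\alpha\varepsilon$. Coverage does not determine whether a particular roster is stable, but it does limit the variety of every stable roster. At $\beta=1.4$ the additive constant is $h_\beta\approx3.11$.

For $\Lambda=I$ and a ball of radius $R$, $G^*$ is the expression in Section 1. Solving $G^*=H$ gives the reputation weight whose leading-order stable variety is $H$:

$$\alpha=\frac{R}{\sqrt{d\,e^{2H/d}\,(e^{2H/d}-1)}} .$$

As $d\to\infty$ this tends to $R/\sqrt{2H}$, the freezing temperature of a random energy model with $e^H$ states of variance $R^2$ (Derrida, 1981).

### 4.2 An irreducible mismatch

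The limit on variety has a cost for brands. Define

$$\phi_\alpha(\lambda)=\min_{k\ge0}\{\alpha k+\lambda(1-k)^2\}=\begin{cases}\lambda,&\lambda\le\alpha/2,\\ \alpha-\alpha^2/(4\lambda),&\lambda>\alpha/2.\end{cases}$$

**Theorem 7 (Mismatch floor).** *Suppose $F=N(0,\Lambda)$, where $\Lambda$ has eigenvalues $\lambda_1,\dots,\lambda_d$. Let $\beta>1$ and $0<\eta\le1-1/\beta$. Every weakly stable fixed point of every roster in $\mathbb R^d$ satisfies*

$$\mathbb E\|x_Y-\theta\|^2\ge(1-\eta)\sum_{k=1}^d\phi_\alpha(\lambda_k)-2\alpha\Delta(\eta).$$

*If $\Lambda=\lambda I$ and $d\to\infty$ with $\lambda,\alpha,\varepsilon$ fixed, the infimum of the left side over stable markets is $d\,\phi_\alpha(\lambda)+o(d)$.*

A taste direction with variance at most $\alpha/2$ contributes its whole variance to the sum. In the isotropic case with $\lambda\le\alpha/2$, no stable roster has smaller mismatch, to leading order, than a single creator at the mean. Appendix C.4 gives the proof.

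## 5 LONG-RUN ALLOCATIONS AND EXPLORATION

In this section we assume

$$\mathbb E\,e^{t\|\theta\|}<\infty\quad\text{for all }t>0,\tag{3}$$

which holds for Gaussian and for bounded needs.

**Proposition 8 (Typical trajectories).** *Suppose $\beta>1$ and (3) holds. For every roster and Lebesgue-almost every initial state, the iterates of $T$ converge to a weakly stable fixed point.*

Under their respective assumptions on $F$, the bounds for weakly stable points in Sections 3 and 4 therefore apply to the long-run allocation from almost every start (Appendix D.1).

Anonymous (2027) proposes booking a uniformly random creator with probability $\gamma$. With $N$ creators, a fixed point of this mixed policy satisfies $s=(1-\gamma)e(s)+\gamma\mathbf 1/N$. By Proposition 14 of that work, the point is unstable unless

$$\beta(1-\gamma)\big(\operatorname{diag}(e)-P\big)\preceq S.\tag{4}$$

The vector $e=e(s)$ describes the bookings that are not due to exploration.

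**Proposition 9 (Exploration threshold).** *Let $F$ be log-concave and satisfy (3), let $\mathcal X$ be compact, and let $\beta>1$. Consider rosters of size $N\to\infty$ with qualities in a fixed bounded interval.*

*(a) Fix $0<\gamma<1-1/\beta$ and take mixed fixed points satisfying (4). There is $c>0$, independent of $N$, such that every share is at most $2\gamma/N$ or at least $c$. Creators with share at most $2\gamma/N$ receive a fraction $O(N^{1-\beta})$ of non-exploration bookings. For $0<\eta\le1-1/\beta$,*

$$\limsup_{N\to\infty}H(e)\le\mathsf C_{(1-\eta)\alpha}+\Delta(\eta).$$

*(b) If $1-1/\beta<\gamma<1$, then $N$ identical creators have a stable mixed fixed point with $H(e)=\log N$.*

Below the threshold, a large market has boundedly many established creators, and everyone else stays near the exploration floor (Appendix D.2).

## 6 CONCLUSION

Under log-concave demand, superlinear reputation feedback limits creator variety as if the reputation weight were choice noise. The limit is an information capacity. For Gaussian needs and ellipsoidal catalogs it has a closed form that is attained to leading order. A platform that wants more stable variety than this must lower the reputation weight, widen the catalog, or change the booking rule. Adding creators within the same catalog is not enough.

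The results concern the mean dynamics and do not bound the lifetime of an allocation under booking noise. The lower bound chooses positions and qualities, and we do not claim that a given market reaches capacity from equal reputations. For non-Gaussian log-concave demand, the two bounds use slightly different temperatures, and we have not shown that the corresponding capacities are close.

## REFERENCES

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2), 2005.

Anonymous. Choice overlap and reputation feedback in creator–brand matching. Submission to ICLR, 2027.

E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade. A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors. arXiv:1902.08582, 2019.

W. B. Arthur. Competing technologies, increasing returns, and lock-in by historical events. *The Economic Journal*, 99(394), 1989.

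M. Benaïm, I. Benjamini, J. Chen, and Y. Lima. A generalized Pólya's urn with graph based interactions. *Random Structures & Algorithms*, 46(4), 2015.

S. Berry. Estimating discrete-choice models of product differentiation. *RAND Journal of Economics*, 25(2), 1994.

A. Caplin and B. Nalebuff. Aggregation and imperfect competition: On the existence of equilibrium. *Econometrica*, 59(1), 1991.

S. Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *Comptes Rendus Mathématique*, 361, 2023.

P. A. Chou, T. Lookabaugh, and R. M. Gray. Entropy-constrained vector quantization. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 37(1), 1989.

A. Dembo, T. M. Cover, and J. A. Thomas. Information theoretic inequalities. *IEEE Transactions on Information Theory*, 37(6), 1991.

B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24(5), 1981.

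A. György, T. Linder, P. A. Chou, and B. J. Betts. Do optimal entropy-constrained quantizers have a finite or infinite number of codewords? *IEEE Transactions on Information Theory*, 49(11), 2003.

R. van der Hofstad, M. Holmes, A. Kuznetsov, and W. Ruszel. Strongly reinforced Pólya urns with graph-based competition. *Annals of Applied Probability*, 26(4), 2016.

M. Holmes and V. Kleptsyn. Proof of the WARM whisker conjecture for neuronal connections. *Chaos*, 27(4), 2017.

H. Janati, B. Muzellec, G. Peyré, and M. Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. In *Advances in Neural Information Processing Systems*, 2020.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28(5), 2000.

J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid saddle points. arXiv:1710.07406, 2017.

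R. LePage, M. Woodroofe, and J. Zinn. Convergence to a stable distribution via order statistics. *Annals of Probability*, 9(4), 1981.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64(11), 2018.

F. Matějka and A. McKay. Rational inattention to discrete choices: A new foundation for the multinomial logit model. *American Economic Review*, 105(1), 2015.

R. Pemantle. A survey of random processes with reinforcement. *Probability Surveys*, 4, 2007.

J. Pitman and M. Yor. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Annals of Probability*, 25(2), 1997.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

D. Strouse and D. J. Schwab. The deterministic information bottleneck. *Neural Computation*, 29(6), 2017.

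J. Sutton. *Sunk Costs and Market Structure*. MIT Press, 1991.

H. Zhu, Y. K. Cheung, and L. Xie. Stability and efficiency of personalised cultural markets. In *Proceedings of the ACM Web Conference*, 2023.

## A LOGIT RULES WITH PRESCRIBED SHARES

This appendix collects standard facts used in all later proofs. Fix positions $x_1,\dots,x_N$. A *rule* $\pi$ assigns a probability vector $\pi(\theta)$ to each need. With $Y\sim\pi(\theta)$, write

$$W(\pi)=\mathbb E\langle x_Y,\theta\rangle,\qquad h(\pi)=H(Y\mid\theta).$$

A rule with shares $s=\mathbb E\pi$ has $\mathcal I(\pi)=H(s)-h(\pi)$.

**Lemma 10 (Logit rules).**

*(i) For every positive probability vector $s$ and every $\tau>0$, some logit rule at temperature $\tau$ has shares $s$ (cf. Berry, 1994).*

*(ii) If $\pi$ is a logit rule at temperature $\tau$ and $\pi'$ is any rule with the same shares, then*

$$\tau\,\mathbb E\sum_i\pi_i'\log\pi_i=W(\pi')-W(\pi)-\tau h(\pi),\tag{A.1}$$

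$$W(\pi')+\tau h(\pi')\le W(\pi)+\tau h(\pi).\tag{A.2}$$

*(iii) $\mathsf C_\tau\le\operatorname{diam}(\mathcal X)\,\mathbb E\|\theta-\theta'\|/\tau$, where $\theta'$ is an independent copy of $\theta$.*

*Proof.* (i) The function

$$b\mapsto\tau\,\mathbb E\log\sum_ie^{(\langle x_i,\theta\rangle+b_i)/\tau}-\sum_is_ib_i$$

is invariant under common shifts of $b$. It is at least $\max_ib_i-\sum_is_ib_i$ minus a constant, so it is coercive on $\{\max_ib_i=0\}$ and has a global minimizer. The first-order condition is $\mathbb E\pi=s$.

(ii) We have $\tau\log\pi_i=\langle x_i,\theta\rangle+b_i-f(\theta)$ for an integrable function $f$. The last two terms have the same expectation under $\pi$ and $\pi'$. Subtracting the two expectations gives (A.1). Nonnegativity of relative entropy bounds the left side of (A.1) by $-\tau h(\pi')$, which gives (A.2).

(iii) Each $\log\pi_i$ is Lipschitz with constant $\operatorname{diam}(\mathcal X)/\tau$. Jensen's inequality gives $\log s_i\ge\mathbb E\log\pi_i(\theta')$. Hence $\mathcal I(\pi)\le\mathbb E[\log\pi_Y(\theta)-\log\pi_Y(\theta')]$, and the bound follows. □

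## B STABILITY AND CAPACITY

These proofs support Section 3.

### B.1 Brand-Facing Choice (Thm. 3)

*Proof of the bounds.* Fix $i$ and define

$$f(t)=\mathbb E\,\frac{e^tp_i}{e^tp_i+1-p_i}.$$

The integrand is creator $i$'s logit probability after her score rises by $\varepsilon t$. Its logarithm is an affine function of $(\theta,t)$ minus a log-sum-exp of affine functions, so it is jointly concave. Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $f$ is log-concave.

We have $f(0)=s_i$. The $i$th diagonal entry of (2) gives $f'(0)=\mathbb E[p_i(1-p_i)]\le ms_i$. Since $\log f$ lies below its tangent at zero, $f(t)\le s_ie^{mt}$ for $t\ge0$. With $e^t=1+z$, this reads

$$\mathbb E\,\frac{p_i}{1+zp_i}\le s_i(1+z)^{m-1},\qquad z\ge0 .$$

Multiply by $z^{-r}$ and integrate. For $m<r<1$, the beta integrals

$$\int_0^\infty\frac{p\,z^{-r}}{1+zp}\,dz=p^r\,\Gamma(r)\Gamma(1-r),\qquad\int_0^\infty\frac{z^{-r}}{(1+z)^{1-m}}\,dz=\frac{\Gamma(1-r)\Gamma(r-m)}{\Gamma(1-m)}$$

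give $\mathbb Ep_i^r\le M_rs_i$. Log-convexity of $\Gamma$ gives

$$M_r=\frac r{r-m}\cdot\frac{\Gamma(1+r-m)\,\Gamma(1)}{\Gamma(1+r)\,\Gamma(1-m)}\le\frac r{r-m}.$$

Finally, sum over $i$ to obtain $\mathbb E\sum_ip_i^r-1\le M_r-1$. Dividing by $1-r$ and letting $r\uparrow1$ yields $H(Y\mid\theta)\le h_\beta$. □

*Proof of sharpness.* Take $d=N$, coordinate vectors as positions, and equal qualities. Let the coordinates of $\theta$ be independent Gumbel variables of scale $\alpha'>\alpha$. This law is log-concave, and equal shares form a fixed point by symmetry.

The weights $e^{\theta_i/\varepsilon}$ are independent with tail $\Pr(e^{\theta_i/\varepsilon}>y)\sim y^{-m'}$, where $m'=\varepsilon/\alpha'<m$. As $N\to\infty$, their ranked normalized values converge in law to the Poisson–Dirichlet$(m',0)$ sequence $(\Pi_k)$, which satisfies

$$\mathbb E\sum_k\Pi_k^r=\frac{\Gamma(r-m')}{\Gamma(r)\Gamma(1-m')},\qquad r>m'$$

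(LePage et al., 1981; Pitman & Yor, 1997). The terms of rank above $n$ contribute at most $1/n$ to $\sum_ip_i^2$. Therefore $\mathbb E\sum_ip_i^2\to1-m'$.

By symmetry,

$$\sigma_*=\frac N{N-1}\Big(1-\mathbb E\sum_ip_i^2\Big)\longrightarrow m'<\frac1\beta ,$$

so the fixed point is stable for large $N$. By Fatou's lemma, the lower limits of $\mathbb E\sum_ip_i^r$ and $H(Y\mid\theta)$ are at least the stated constants with $m'$ in place of $m$. Let $\alpha'\downarrow\alpha$. □

### B.2 The Upper Bound (Thm. 4(a))

*Proof.* Let $p$ be the market's rule at the weakly stable point $s$. Put

$$\tau=(1-\eta)\alpha,\qquad\tau'=(1-\eta/2)\alpha,\qquad r=\varepsilon/\tau' .$$

Then $\varepsilon\le\tau<\tau'<\alpha$. Hence $m<r<1$ and $r/(r-m)=2/\eta$.

Let $\pi$ be the logit rule at temperature $\tau$ with shares $s$. Jensen's inequality and Theorem 3 give

$$h(\pi)+r\,\mathbb E\sum_i\pi_i\log p_i=\mathbb E\sum_i\pi_i\log\frac{p_i^r}{\pi_i}\le\log\mathbb E\sum_ip_i^r\le\log\frac2\eta .$$

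Multiply by $\tau'$ and apply (A.1) to the logit rule $p$ at temperature $\varepsilon$:

$$\tau'h(\pi)+W(\pi)-W(p)-\varepsilon h(p)\le\tau'\log(2/\eta).$$

On the other hand, (A.2) for $\pi$ and the inequality $\tau\ge\varepsilon$ give

$$W(p)+\varepsilon h(p)\le W(\pi)+\tau h(\pi).\tag{B.1}$$

Adding the two inequalities gives $(\tau'-\tau)h(\pi)\le\tau'\log(2/\eta)$. Thus $h(\pi)\le\Delta(\eta)$, and

$$H(s)=\mathcal I(\pi)+h(\pi)\le\mathcal I(\pi)+\Delta(\eta)\le\mathsf C_\tau+\Delta(\eta).\tag{B.2}$$

□

### B.3 The Lower Bound (Thm. 4(b))

We use the strong functional representation lemma (Li & El Gamal, 2018, Theorem 1). If $Y$ is finite-valued and has mutual information $\mathcal I$ with $\theta$, there are a variable $Z$ independent of $\theta$ and a function $y$ such that $Y=y(\theta,Z)$ and

$$H(Y\mid Z)\le\mathcal I+\log(1+\mathcal I)+4 .\tag{B.3}$$

The lemma is stated there in bits, and that statement implies this one in nats.

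*Proof.* Let $\tau=(1+\eta)\alpha$. Take a logit rule $\pi$ at temperature $\tau$, with intercepts $b$, shares $\mu$, and information $\mathcal I$. Put $\ell_i(\theta)=\log(\pi_i(\theta)/\mu_i)$. These functions are integrable and satisfy $\mathbb Ee^{\ell_i}=1$.

Choose qualities $v_i=b_i-\tau\log\mu_i+\frac12\|x_i\|^2$. Then $q_i-\tau\ell_i$ does not depend on $i$. Fix an auxiliary reputation weight $a\in(\alpha,\tau)$ and define

$$\mathcal L(\nu)=\varepsilon\,\mathbb E\log\sum_i\nu_i^{a/\varepsilon}e^{\tau\ell_i/\varepsilon}.$$

By dominated convergence, $\mathcal L$ is continuous on the simplex. Let $s$ be a maximizer.

*Step 1: stability.* Restrict the roster to the support of $s$, and compute $p$, $e$, and $B$ with weight $a$. There $\partial_i\mathcal L=ae_i/s_i$, so the first-order condition is $e(s)=s$. The Hessian at $s$ is

$$a\,S^{-1/2}\big[(a/\varepsilon)(I-B)-I\big]S^{-1/2}.$$

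It is negative semidefinite on vectors with zero sum. Hence $(a/\varepsilon)(I-B)\preceq I$ on the orthogonal complement of $\sqrt s$. Since $B\sqrt s=\sqrt s$, we obtain $(a/\varepsilon)\sigma_*\le1$.

Now use the true weight $\alpha$ and the qualities $v_i+(a-\alpha)\log s_i$. The choice probabilities at $s$ are unchanged. Thus $s$ is a fixed point with $\beta\sigma_*\le\alpha/a<1$, and $\mathsf V\ge H(s)$.

*Step 2: the maximum is large.* Apply (B.3) to $Y\sim\pi(\theta)$. Let $\nu^z$ be the law of $y(\theta,z)$. Keeping only the term $i=y(\theta,z)$ inside the logarithm gives

$$\mathcal L(s)\ge\mathcal L(\nu^z)\ge\tau\,\mathbb E\,\ell_{y(\theta,z)}(\theta)-aH(\nu^z).$$

Averaging over $z$ yields

$$\mathcal L(s)\ge\tau\mathcal I-aH(Y\mid Z)\ge(\tau-a)\mathcal I-a\big(\log(1+\mathcal I)+4\big).$$

*Step 3: a large maximum requires large entropy.* Now let $Y\sim p(\theta;s)$. The logit formula gives

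$$\mathcal L(s)=\tau\,\mathbb E\ell_Y-aH(s)+\varepsilon h(p).$$

By Jensen's inequality,

$$\mathbb E\big[\ell_Y-\log(p_Y/s_Y)\big]\le\log\sum_is_i\,\mathbb Ee^{\ell_i}=0 .$$

Thus $\mathbb E\ell_Y\le H(s)-h(p)$. Since $\tau>\varepsilon$, it follows that $\mathcal L(s)\le(\tau-a)H(s)$.

The three steps give

$$\mathsf V\ge\mathcal I-\frac a{\tau-a}\big(\log(1+\mathcal I)+4\big).$$

Let $a\downarrow\alpha$ and then $\mathcal I\to\mathsf C_\tau$. □

### B.4 Exponent and Log-Concavity (Prop. 5)

*Proof.* (a) For $N\ge2$ identical creators, equal shares form a fixed point with $\sigma_*=1$ and entropy $\log N$. It is stable when $\beta<1$.

(b) Draw $Y$ and $Y'$ independently from $p(\theta)$ given $\theta$. The event $Y'=i$ has probability $s_i$. Given $Y=i$, it has probability $B_{ii}\ge1-1/\beta$. Data processing for this event gives

$$\mathrm{KL}\big(\operatorname{Law}(\theta\mid Y=i)\,\|\,F\big)\ge B_{ii}\log(1/s_i)-\log2 .$$

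Averaging over $i$ gives $\mathsf C_\varepsilon\ge\mathcal I(p)\ge(1-1/\beta)H(s)-\log2$.

(c) Lemma 10(iii) gives $\mathsf C_\tau\le1/\tau$. Place one creator at each atom. Let $s$ be the shares of the rule $p_i\propto e^{-(x_i-\theta)^2/(2\varepsilon)}$, and set $v_i=-\alpha\log s_i$. Then $s$ is a fixed point with these probabilities. As $\varepsilon\downarrow0$, the shares tend to $1/N$ and $I-B$ is exponentially small in $1/\varepsilon$. Hence $\beta\sigma_*\to0$ and $H(s)\to\log N$. □

## C GAUSSIAN DEMAND

These proofs support Section 4. Replacing $(\theta,x)$ by $(\Lambda^{-1/2}\theta,\Lambda^{1/2}x)$ preserves inner products, logit rules, and their information. In C.1–C.3 we therefore take $\Lambda=I$.

For $u\ge0$, let $j(u)$ be the nonnegative solution of $j+j^2=u$, and put $\chi(u)=\frac12\log(1+j(u))$. Then $G_\tau(\Sigma)=\operatorname{tr}\chi(\Sigma/\tau^2)$. The function $j(u)=\sqrt{u+1/4}-1/2$ is operator monotone. The function $\chi$ is increasing and concave with $\chi(0)=0$. Moreover,

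$$u\chi'(u)=\frac{j(u)}{2(1+2j(u))}\le\min\{1/4,\chi(u)\},\tag{C.1}$$

and $u\chi'(u)$ is nondecreasing. We write $\mathsf h$ for differential entropy.

### C.1 Information of a Logit Rule

**Lemma 11.** *Let $F=N(0,I)$ and let $\pi$ be a logit rule at temperature $\tau$. Put $\Sigma=\operatorname{Cov}(x_Y)$ and $J=\tau^{-2}\,\mathbb E\operatorname{Cov}(x_Y\mid\theta)$. Then*

$$\mathbb E[x_Y\theta^\top]=\tau J,\qquad J\preceq j(\Sigma/\tau^2),\qquad\mathcal I(\pi)\le\tfrac12\log\det(I+J)\le G_\tau(\Sigma).$$

*Proof.* The function $\bar x(\theta)=\mathbb E[x_Y\mid\theta]$ has derivative $\operatorname{Cov}(x_Y\mid\theta)/\tau$. Gaussian integration by parts gives the first identity.

Linear regression of $\bar x$ on $\theta$ then gives $\operatorname{Cov}(\bar x)\succeq\tau^2J^2$. Hence

$$\Sigma=\tau^2J+\operatorname{Cov}(\bar x)\succeq\tau^2(J+J^2).$$

Operator monotonicity of $j$ gives the second claim.

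The third claim is Efroimovich's inequality, whose short proof we include. Stam's inequality states that a smooth density with Fisher information matrix $\mathcal J$ has $e^{2\mathsf h/d}\operatorname{tr}\mathcal J\ge2\pi ed$ (Dembo et al., 1991). After a linear change of variables that makes $\mathcal J$ the identity, it becomes

$$\mathsf h\ge\mathsf h(F)-\tfrac12\log\det\mathcal J .$$

The density of $\theta$ given $Y=i$ has score $(x_i-\bar x(\theta))/\tau-\theta$. The average of these Fisher matrices is $J+I$, since $\mathbb E[x_Y-\bar x\mid\theta]=0$ removes the cross terms. Concavity of $\log\det$ gives $\mathsf h(\theta\mid Y)\ge\mathsf h(F)-\frac12\log\det(I+J)$. □

### C.2 Capacity of an Ellipsoid

**Lemma 12.** *Let $F=N(0,I)$ and $\mathcal X=\{x:x^\top Qx\le1\}$. Let $G^*_\tau$ be the maximum of $G_\tau(\Sigma)$ subject to $\operatorname{tr}(Q\Sigma)\le1$, and put $g_\tau=G^*_\tau+2$. Then*

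$$G^*_\tau-\sqrt{2g_\tau\log g_\tau}-\log g_\tau-3\le\mathsf C_\tau\le G^*_\tau .$$

*Proof.* Every distribution on $\mathcal X$ has $\operatorname{tr}(Q\Sigma)\le1$, so Lemma 11 gives the upper bound.

For the lower bound, rescale positions so that $\tau=1$, rotate so that $Q$ is diagonal, and drop the subscript $\tau$. Concavity gives $\operatorname{tr}\chi(\Sigma)\le\sum_k\chi(\Sigma_{kk})$, so some diagonal matrix $\operatorname{diag}(u_k)$ attains $G^*$. We set positions to zero in the coordinates with $u_k=0$ and discard those coordinates.

The constraint is tight at the optimum, and $\chi'(u_k)$ is proportional to $Q_{kk}$. Put $\omega_k=u_k\chi'(u_k)$ and $D=\sum_k\omega_k$. Then $Q_{kk}u_k=\omega_k/D$. By (C.1), $\omega_k\le1/4$ and $D\le G^*$.

*Step 1: a Gaussian that nearly fits in the catalog.* For independent standard normal variables $\xi_k$, Laurent & Massart (2000, Lemma 1) give

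$$\Pr\Big\{\sum_k\omega_k\xi_k^2\ge D+2\|\omega\|_2\sqrt t+2\|\omega\|_\infty t\Big\}\le e^{-t}.$$

Here $\|\omega\|_2^2\le D/4$. Set

$$t=2\log g,\qquad\zeta=1+\sqrt{t/D}+\frac t{2D},\qquad\Sigma_0=\operatorname{diag}(u_k)/\zeta .$$

Then $X_0\sim N(0,\Sigma_0)$ lies in $\mathcal X$ with probability at least $1-g^{-2}$. Since $u\chi'(u)$ is nondecreasing,

$$G(\Sigma_0)\ge G^*-D\log\zeta\ge G^*-\sqrt{Dt}-t/2.\tag{C.2}$$

*Step 2: conditioning.* Let $X$ have the law of $X_0$ conditioned on $\mathcal X$. It has mean zero and some covariance $\Sigma_1$. Cauchy–Schwarz and the Gaussian fourth moment give $\Sigma_1\succeq(1-\sqrt3/g)\Sigma_0\succ0$. By monotonicity and concavity of $\chi$,

$$G(\Sigma_1)\ge(1-\sqrt3/g)\,G(\Sigma_0)\ge G(\Sigma_0)-\sqrt3.\tag{C.3}$$

Among centered Gaussians, the one with matching covariance is closest to $X$ in relative entropy. Therefore

$$\tfrac12\log\det(2\pi e\Sigma_1)-\mathsf h(X)\le\mathrm{KL}(X\|X_0)=-\log\Pr(X_0\in\mathcal X)\le\log\tfrac43.\tag{C.4}$$

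*Step 3: a finite rule.* Partition $\mathcal X$, up to a null set, into finitely many cells of positive probability and diameter at most $\delta$. Let $x_i$ be the conditional mean of $X$ in cell $i$. It lies in $\mathcal X$ by convexity. Let $\pi$ be the logit rule on these positions whose shares are the cell probabilities.

Draw $Y\sim\pi(\theta)$, and then draw $X$ from its conditional law in cell $Y$, independently of $\theta$. This preserves the law of $X$, and $\operatorname{Cov}(x_Y)\preceq\Sigma_1$. By Lemma 11,

$$\mathbb E\operatorname{Cov}(X\mid\theta)=J+\mathbb E\operatorname{Cov}(X\mid Y)\preceq j(\Sigma_1)+\delta^2I .$$

Data processing and the Gaussian maximum-entropy bound give

$$\mathcal I(\pi)\ge\mathsf h(X)-\mathsf h(X\mid\theta)\ge\mathsf h(X)-\tfrac12\log\det\big(2\pi e\,(j(\Sigma_1)+\delta^2I)\big).$$

Use (C.4) and let $\delta\downarrow0$. Since $u/j(u)=1+j(u)$, we obtain $\mathsf C\ge G(\Sigma_1)-\log\frac43$. Inequalities (C.2) and (C.3) finish the proof. □

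### C.3 Gaussian Capacity (Thm. 6)

*Proof.* (a) The first bound follows from (B.2) and Lemma 11, because $\pi$ and $p$ have the same shares.

For the second, test (2) against the vector with entries $\langle w,x_i-\mathbb Ex_Y\rangle$, for arbitrary $w\in\mathbb R^d$. This gives $\beta\,\mathbb E\operatorname{Cov}(x_Y\mid\theta)\preceq\Sigma_s$. The rule $p$ therefore has $J\preceq\Sigma_s/(\alpha\varepsilon)$. In the identity $H(s)=\mathcal I(p)+h(p)$, bound the first term by Lemma 11 and the second by Theorem 3.

(b) Concavity of $\chi$ gives

$$G^*_{(1-\eta)\alpha}\le\frac{G^*}{(1-\eta)^2},\qquad\frac{G^*}{(1+\eta)^2}\le G^*_{(1+\eta)\alpha}\le G^* .$$

Put $\eta_0=\frac12\sqrt{(\log g)/g}<\frac12$. For the upper bound, take $\eta=\min\{\eta_0,1/\kappa\}$. Theorem 4(a) and Lemma 12 give

$$\mathsf V\le(1+6\eta_0)G^*+\Delta(\eta_0)+2\kappa\log(2\kappa).$$

For the lower bound, take $\eta=\eta_0$. Theorem 4(b) and Lemma 12 give

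$$\mathsf V\ge(1-2\eta_0)G^*-\sqrt{2g\log g}-\log g-3-\frac{\log g+4}{\eta_0}.$$

Since $g\ge2$, every error term that does not involve $\kappa$ is at most an absolute constant times $\sqrt{g\log g}$. □

### C.4 The Mismatch Floor (Thm. 7)

*Proof.* We return to the original coordinates and take $\Lambda$ diagonal. Write $\mathcal M(\cdot)=\mathbb E\|x_Y-\theta\|^2$, and let $\tau$ and $\pi$ be as in Appendix B.2. The rules $p$ and $\pi$ have the same shares. Inequality (B.1) therefore gives

$$\mathcal M(p)=\mathcal M(\pi)-2\big(W(p)-W(\pi)\big)\ge\mathcal M(\pi)-2\alpha\Delta(\eta).$$

Under $\pi$, put $K=\mathbb E\operatorname{Cov}(x_Y\mid\theta)$. Gaussian integration by parts gives $\mathbb E[\bar x\theta^\top]=K\Lambda/\tau$. The regression of $\bar x-\theta$ on $\theta$ thus has coefficient $K/\tau-I$, and

$$\begin{aligned}\mathcal M(\pi)&=\operatorname{tr}K+\mathbb E\|\bar x-\theta\|^2\ge\operatorname{tr}K+\operatorname{tr}\big[(K/\tau-I)\Lambda(K/\tau-I)\big]\\&\ge\sum_k\big[K_{kk}+\lambda_k(1-K_{kk}/\tau)^2\big]\ge\sum_k\phi_\tau(\lambda_k)\ge(1-\eta)\sum_k\phi_\alpha(\lambda_k).\end{aligned}$$

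This proves the inequality. For $\Lambda=\lambda I$, the choice $\eta=d^{-1/2}$ gives the lower bound $d\phi_\alpha(\lambda)-o(d)$.

It remains to attain this bound. If $\lambda\le\alpha/2$, one creator at the origin does so. Otherwise put

$$k=1-\frac\alpha{2\lambda},\qquad j_0=\frac{\lambda k}\alpha,\qquad R^2=d(\alpha k+\lambda k^2),$$

and take the centered ball of radius $R$ as catalog. Since $\lambda R^2/(d\alpha^2)=j_0+j_0^2$, we have $G^*=\frac d2\log(1+j_0)$. Theorem 6(b) supplies a stable market with $H(s)\ge G^*-o(d)$.

For this market, take $\pi$ with $\eta=d^{-1/2}$. By (B.2), $\mathcal I(\pi)\ge G^*-o(d)$. In whitened coordinates, Lemma 11 gives $\mathcal I(\pi)\le\frac d2\log(1+\operatorname{tr}J/d)$. Hence $\operatorname{tr}J\ge dj_0-o(d)$ and

$$W(\pi)=\tau\operatorname{tr}J\ge d\lambda k-o(d).$$

Applying (A.2) to both $p$ and $\pi$ gives

$$\varepsilon\big(h(\pi)-h(p)\big)\le W(p)-W(\pi)\le\tau\big(h(\pi)-h(p)\big).$$

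For large $d$ we have $\tau>\varepsilon$, so $h(\pi)\ge h(p)$ and $W(p)\ge W(\pi)$. Therefore

$$\mathcal M(p)\le d\lambda+R^2-2W(p)\le d\big[\alpha k+\lambda(1-k)^2\big]+o(d)=d\,\phi_\alpha(\lambda)+o(d).\qquad\square$$

## D TRAJECTORIES AND MIXED POLICIES

These proofs support Section 5. Put

$$w_i(\theta)=\exp\big\{(v_i-\tfrac12\|x_i\|^2+\langle x_i,\theta\rangle)/\varepsilon\big\}.$$

When positions and qualities are bounded, $w_i/w_j\le L(\theta):=e^{c'(1+\|\theta\|)}$ for a constant $c'$ that depends only on those bounds and on $\varepsilon$. By (3), $\mathbb EL<\infty$. With $\tilde\nu_i=\nu_i^\beta/\sum_j\nu_j^\beta$,

$$\tilde\nu_i/L(\theta)\le p_i(\theta;\nu)\le L(\theta)\,\tilde\nu_i.\tag{D.1}$$

### D.1 Typical Trajectories (Prop. 8)

We use two published results.

- A bounded sequence $u_t$ converges if some real-analytic $\Phi$ increases strictly along it and satisfies $\Phi(u_{t+1})-\Phi(u_t)\ge c\,\|\nabla\Phi(u_t)\|\,\|u_{t+1}-u_t\|$ for a constant $c>0$ (Absil et al., 2005, Theorem 3.2).
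- For a $C^1$ self-map of a manifold with everywhere invertible differential, the initial states that converge to a fixed point with an eigenvalue of modulus above one form a null set (Lee et al., 2017, Theorem 2).

*Proof. Step 1: unstable limits are negligible.* Extend $T$ to the hyperplane $\sum_i\nu_i=1$ by replacing $\nu_i^\beta$ with $(\nu_i)_+^\beta$. Since $\beta>1$ and $\mathbb EL<\infty$, dominated convergence shows that the extension is $C^1$.

On the positive coordinates, $De=\beta(\operatorname{diag}(e)-P)\operatorname{diag}(\nu)^{-1}$, which is similar to a positive semidefinite matrix. The other rows and columns of $De$ vanish. All eigenvalues of $DT$ are thus at least $\rho>0$.

A fixed point that is not weakly stable has the eigenvalue $\rho+(1-\rho)\beta\sigma_*>1$. Its eigenvector lies in the range of $De$ and is therefore tangent to the hyperplane. By the second result above, only a null set converges to such points. It remains to show that every trajectory in the simplex converges.

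*Step 2: small coordinates decay.* By (D.1), $e_i(\nu)\le N^\beta\,\mathbb E[L]\,\nu_i^\beta$. There are thus $\delta>0$ and $\rho'\in(0,1)$ such that $\nu_i<\delta$ implies $T_i(\nu)\le\rho'\nu_i$. Along a trajectory, each coordinate either stays at least $\delta$ forever or is $O(\rho'^{\,t})$.

Let $A$ be the nonempty set of coordinates of the first kind. Let $y^t$ be the normalized restriction of $\nu^t$ to $A$, and let $T_A$ and $e_A$ refer to that sub-roster. Since $T$ is Lipschitz on the simplex,

$$y^{t+1}=T_A(y^t)+O(\rho'^{\,t}).$$

The points $y^t$ and $T_A(y^t)$ stay in a compact subset of the open simplex on $A$.

*Step 3: the remaining coordinates converge.* Put $\mathcal L_A(y)=\beta^{-1}\mathbb E\log\sum_{i\in A}w_iy_i^\beta$. Jensen's inequality, concavity of the logarithm, and Pinsker's inequality give

$$\mathcal L_A(T_Ay)-\mathcal L_A(y)\ge\sum_ie_{A,i}(y)\log\frac{(T_Ay)_i}{y_i}\ge(1-\rho)\,\mathrm{KL}(e_A(y)\|y)\ge\frac{1-\rho}2\|e_A(y)-y\|^2 .$$

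Set $r_t=\|e_A(y^t)-y^t\|$, $z_t=\rho'^{\,t/2}$, and $\Phi(y,z)=\mathcal L_A(y)-Cz^2$. For a large constant $C$, the second term absorbs the error from Step 2, and

$$\Phi(y^{t+1},z_{t+1})-\Phi(y^t,z_t)\ge c\,(r_t+z_t)^2>0 .$$

The step length is $O(r_t+z_t)$. So is the tangential gradient of $\Phi$, because $\partial_i\mathcal L_A-1=(e_{A,i}-y_i)/y_i$. These estimates persist in log-ratio coordinates, which are bi-Lipschitz on the relevant compact set.

In those coordinates $\Phi$ is real-analytic. Indeed, when $|\operatorname{Im}\xi_i|<\pi/(4\beta)$ for all $i$, the sum $\sum_iw_ie^{\beta\xi_i}$ has real part at least $2^{-1/2}$ times the sum of the moduli of its terms. Its logarithm is therefore holomorphic and locally dominated by an integrable function of $\theta$.

The first result above shows that $y^t$, and hence $\nu^t$, converges. The limit is a fixed point by continuity. □

### D.2 The Exploration Threshold (Prop. 9)

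*Proof.* (a) All constants below are positive and independent of $N$. The trace of (4) gives

$$\mathbb E\sum_ip_i^2\ge1-\frac1{\beta(1-\gamma)}>0 .$$

By (D.1), $\sum_ip_i^2\le L\max_i\tilde s_i$. Some creator therefore has $\tilde s_i\ge c_1$, and for that creator

$$s_i\ge(1-\gamma)\,c_1\,\mathbb E[1/L]=:c_2 .$$

Thus $\sum_js_j^\beta\ge c_2^\beta$, and (D.1) gives $e_i\le c_3s_i^\beta$ for every $i$.

If $s_i>2\gamma/N$, the fixed-point equation gives $s_i\le2e_i\le2c_3s_i^\beta$. Hence $s_i\ge c:=(2c_3)^{-1/(\beta-1)}$. Call these creators established; there are at most $1/c$ of them. Every other creator has $e_i=O(N^{-\beta})$. Together the others have $e$-mass $O(N^{1-\beta})$ and contribute $O(N^{1-\beta}\log N)$ to $H(e)$.

Take a subsequence along which $H(e)$ tends to its upper limit. Pass to a further subsequence along which the number of established creators is constant and their positions, qualities, and shares $e_i$ converge. The limiting shares form a positive probability vector $\bar e$, with $s_i\to(1-\gamma)\bar e_i$ and $H(e)\to H(\bar e)$.

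The sum of $s_j^\beta$ over the other creators tends to zero. By homogeneity, the established creators' choice probabilities converge pointwise to $p(\theta;\bar e)$ for the limiting roster. Bounded convergence shows that $\bar e$ is a fixed point of (1). The principal submatrix of (4) on the established creators converges to $1-\gamma$ times (2), so $\bar e$ is weakly stable. Theorem 4(a) now bounds $H(\bar e)$.

(b) For identical creators at equal shares, $p=e=s=\mathbf 1/N$. The Jacobian of the mixed mean map has the single eigenvalue $\rho+(1-\rho)\beta(1-\gamma)$ on vectors with zero sum. This is below one when $\gamma>1-1/\beta$. □
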